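# The Inverse Max Flow Problem Under Chebyshev Norm for All Objective Arcs in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Güler and Hamacher showed that the smallest weighted $\ell_\infty$ change of the flow bounds that turns a given flow into a maximum flow is the capacity of one maximum capacity path. We treat all objective arcs at once. Given a feasible circulation in a connected network with $n$ nodes, $m$ arcs and positive weights, we ask for each arc how much the bounds must change to make the flow on that arc maximum, and likewise minimum. We compute these $2m$ optimal values deterministically in $O(m\,\alpha(n)\log^2 m)$ total time, where $\alpha$ is the inverse Ackermann function. The best bound that we can derive from earlier work is $O(mn)$. For one fixed objective, we also show that after $O(m\,\alpha(n)\log m)$ preprocessing the new optimal value is available in constant time when the bounds and weight of any single arc are revised, provided the flow stays feasible.

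**Keywords:** inverse optimization, maximum flows, maximum capacity path, strong bridges, sensitivity analysis

## 1 Introduction

In an *inverse optimization problem* a solution is prescribed, usually because it has been observed. The data of the model are to be corrected as little as possible so that this solution becomes optimal. Ahuja and Orlin [1] develop the general theory, and Heuberger [13] surveys the combinatorial cases.

For maximum flows with adjustable bounds and the Chebyshev norm, Deaconu [6] gave an $O(m\log n)$ algorithm. Güler and Hamacher [12, Theorem 7] identified the optimal value with the capacity of a maximum capacity path in the residual graph. Gabow and Tarjan [8] solve this path problem in $O(m\log^* n)$ time in the comparison model. Chechik *et al.* [5] give a slightly faster randomized algorithm, and a linear one for keys that fit in a machine word; see Gorbachev [11] for a recent account. All these results concern one objective, fixed in advance together with the data.

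Let $G=(N,A)$ be a weakly connected digraph with $n$ nodes and $m$ arcs. Parallel arcs are allowed and loops are not. Each arc $a$ has bounds $l_a\in\mathbb{R}\cup\{-\infty\}$ and $u_a\in\mathbb{R}\cup\{\infty\}$ and a weight $w_a>0$. A ***maximum $s$–$t$ flow*** is a circulation that maximizes the flow on an added unbounded arc $(t,s)$. Any other arc can take the role of this *objective arc*. If we observe a circulation without knowing which arc is being maximized, we have to solve one inverse problem per arc.

Applying [12] and [8] to each arc takes $O(m^2\log^* n)$ time. If the flow on every arc is at one of its bounds, all values follow in near-linear time from the strong component hierarchy of Tarjan [17]. An arc strictly between its bounds, however, gives two opposite residual arcs. The cycle formed by these two moves no flow and must be excluded. The problem then amounts to finding the threshold at which each residual arc stops being a *strong bridge*, that is, an arc whose deletion splits a strong component. The incremental data structure of Georgiadis, Italiano and Parotsidis [10] leads to an $O(mn)$ bound for this task, after sorting. Georgiadis, Giannis and Italiano [9] obtain $O(n^2\log n)$ for the related problem of maintaining 2-edge-connected components. We know of no earlier bound that is subquadratic on sparse networks.

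Here we compute the optimal values for all objective arcs in $O(m\,\alpha(n)\log^2 m)$ time (Theorem 8). Moreover, for a fixed objective we give a constant-time formula for the optimal value after one arc is revised (Theorem 10). Sensitivity analysis of maximum capacity paths was studied for undirected graphs in [15, 16]. For one objective and fixed data, the algorithms of [5, 8] remain faster than ours, and we do not improve them.

Several ingredients are known. Italiano, Laura and Santaroni [14] find strong bridges by a forward and a backward computation from a root. Gabow [7] represents minimum cuts by an auxiliary graph built on the fundamental cycles of a spanning tree, and [9] uses this representation incrementally. We build such a graph on a maximum capacity arborescence and give it capacities, so that one graph serves all thresholds. We then choose roots by union by size, so that each arc takes part in only logarithmically many rooted problems.

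## 2 Inverse Maximum Flow Problem for All Objective Arcs

Let $\tilde f$ be a feasible circulation. For an objective arc $a$, the inverse problem is to find bounds $\hat l\le\tilde f\le\hat u$ under which $\tilde f$ maximizes the flow on $a$ among all feasible circulations, such that

$$\max_{a'\in A}\; w_{a'}\max\{|\hat l_{a'}-l_{a'}|,\ |\hat u_{a'}-u_{a'}|\}$$

is minimum. Keeping an infinite bound costs $0$, and changing it costs $\infty$. We denote the optimal value by $z(a^+)$, and write $z(a^-)$ for the corresponding value when the flow on $a$ is to be minimum.

The *residual graph* $D$ has node set $N$ and two arcs for each $a=(i,j)\in A$, namely $a^+=(i,j)$ and $a^-=(j,i)$. Their capacities are

$$c(a^+)=w_a(u_a-\tilde f_a),\qquad c(a^-)=w_a(\tilde f_a-l_a). \tag{1}$$

Arcs of capacity $0$ are kept. We call $a^+$ and $a^-$ *twins* and write $\bar e$ for the twin of $e$. A residual arc is *closed* if its bound equals the flow, and *open* otherwise. Closing $e$ costs $c(e)$. After (1) has been evaluated, our algorithms use capacities only in comparisons.

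Let $H$ be any digraph with capacities in $[0,\infty]$. The capacity of a directed path or cycle is the least capacity of its arcs, and the empty path has capacity $\infty$. Let $b_H(x,y)$ be the maximum capacity of an $x$–$y$ path, or $0$ if there is none. For $\lambda\in(0,\infty]$, let $H_\lambda$ be the spanning subgraph of arcs of capacity at least $\lambda$. Thus $b_H(x,y)\ge\lambda$ if and only if $y$ is reachable from $x$ in $H_\lambda$. A maximum over an empty set is $0$.

We first restate the theorem of Güler and Hamacher for an arbitrary objective arc.

**Lemma 1.** *For every arc $e=(x,y)$ of $D$,*

$$z(e)=\min\{c(e),\ b_{D-\bar e}(y,x)\}. \tag{2}$$

*Given $z(e)$, optimal bounds can be found in $O(m)$ time.*

**Proof:** By flow decomposition [2], $\tilde f$ is optimal for the objective $e$ if and only if no directed cycle of open arcs contains $e$ and avoids $\bar e$.

Let $\lambda$ be the right-hand side of (2). If $\lambda>0$, then $D_\lambda$ has a cycle that contains $e$ and avoids $\bar e$. Every solution closes one of its arcs, so $z(e)\ge\lambda$.

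If $c(e)=\lambda$, closing $e$ is a solution of cost $\lambda$. Otherwise $\lambda=b_{D-\bar e}(y,x)$. Let $S$ be the set of nodes reachable from $y$ in $D-\bar e$ along arcs of capacity greater than $\lambda$. Then $x\notin S$. Close all arcs other than $\bar e$ that leave $S$. Each has capacity at most $\lambda$, and every $y$–$x$ path in $D-\bar e$ uses one of them. ■

For the unbounded return arc $(t,s)$, equation (2) is Theorem 7 of [12]. Our aim is to evaluate (2) for all $2m$ arcs together. We need two known results. For an arc $g$ of $H$, let $\sigma_H(g)$ be the maximum capacity of a directed cycle through $g$.

**Theorem 2. (Tarjan [17])** *In a digraph $H$ with $k$ nodes and $p$ arcs, all values $\sigma_H(g)$ can be computed in $O(k+p\log p)$ time.*

**Proof:** We recall the argument, since [17] states the result in terms of a decomposition tree. Order the arcs $g_1,\dots,g_p$ by nonincreasing capacity, and let $F_i$ be the subgraph formed by the first $i$ of them. Let $\tau(g)$ be the least $i$ such that $g$ lies on a cycle of $F_i$, or $p+1$ if there is none. Then $\sigma_H(g)=c(g_{\tau(g)})$ if $\tau(g)\le p$, and $\sigma_H(g)=0$ otherwise.

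A recursive call for $[i,j]$ receives the set $E$ of arcs with $i\le\tau\le j$, with the strong components of $F_{i-1}$ contracted. It stops if $i=j$ or $E=\emptyset$. Otherwise it sets $h=\lfloor(i+j)/2\rfloor$ and computes the strong components of $E\cap F_h$. These correspond to the components of $F_h$, because arcs with $\tau<i$ have been contracted and arcs with $\tau>j$ lie on no cycle of $F_h$.

The arcs of $E\cap F_h$ that lie inside a component go to the call $[i,h]$. The remaining arcs of $E$ go to the call $[h+1,j]$, with these components contracted. A call takes $O(|E|)$ time when isolated nodes are ignored. Starting from $[1,p+1]$, there are $O(\log p)$ levels, and each arc occurs at most once per level. ■

**Theorem 3. (Chazelle [4], Alon and Schieber [3])** *Let $T$ be a tree with $k$ nodes whose edges carry elements of a semigroup. After $O(k)$ preprocessing time, the product along any path of $T$ can be computed in $O(\alpha(k))$ time. The elements are accessed only through the semigroup operation.*

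Next, we solve a rooted problem. Given a loopless digraph $H$ and a root $r$, we want, for every arc $g$, the *replacement value*

$$\rho(g)=b_{H-g}(r,\operatorname{head}(g)). \tag{3}$$

Put $d(x)=b_H(r,x)$. Dijkstra's algorithm, run with the largest label first, computes $d$ together with an arborescence $T$ rooted at $r$. This arborescence spans the nodes with $d>0$, and its path to each node $x$ has capacity $d(x)$. Hence $\rho(g)=d(\operatorname{head}(g))$ for every $g\notin T$, and only the tree arcs remain to be treated. Nodes with $d=0$ lie on no path of positive capacity from $r$, so we delete them.

For $v\ne r$, let $t_v$ be the tree arc entering $v$. For a non-tree arc $g=(x,y)$, put

$$\kappa(g)=\min\{c(g),\ d(x)\}.$$

Let $\pi(g)$ be the set of nodes on the undirected tree path between $x$ and $y$, *excluding* their nearest common ancestor. Write $y\to_\lambda y'$ if some non-tree arc $g$ with head $y$ has $\kappa(g)\ge\lambda$ and $y'\in\pi(g)$. We say that $v$ *returns at level $\lambda$* if there is a chain $v\to_\lambda\cdots\to_\lambda v$ with at least one step.

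**Lemma 4.** *Let $v\ne r$ and $\lambda>0$. Then $\rho(t_v)\ge\lambda$ if and only if $v$ returns at level $\lambda$.*

**Proof:** Let $R=\{x:d(x)\ge\lambda\}$ be the set of nodes reachable from $r$ in $H_\lambda$. The tree path from $r$ to a node of $R$ lies in $H_\lambda[R]$. Call a non-tree arc $g$ *active* if $\kappa(g)\ge\lambda$. The active arcs are exactly the non-tree arcs of $H_\lambda[R]$. If $v\notin R$, then no active arc has head $v$, and both statements are false. So let $v\in R$.

Suppose that $\rho(t_v)<\lambda$. Let $Y$ be the set of nodes of $R$ that are not reachable from $r$ in $H_\lambda-t_v$. Then $v\in Y$ and $r\notin Y$, and $t_v$ is the only arc of $H_\lambda[R]$ entering $Y$. The tree path from $r$ to any node of $Y$ therefore makes its last entry into $Y$ through $t_v$. So $Y$ induces a subtree of $T$ with root $v$.

An active arc $g$ with head in $Y$ also has its tail in $Y$, so the tree path between its ends lies in $Y$. If this path contains $v$, then $v$ is the nearest common ancestor of the ends. Thus $\pi(g)\subseteq Y\setminus\{v\}$. Every step from $Y$ ends in $Y\setminus\{v\}$, and $v$ does not return.

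Conversely, suppose that $v$ does not return. We grow a set $Z$, starting from $Z=\{v\}$. Throughout, $Z$ induces a subtree with root $v$, and each node of $Z\setminus\{v\}$ is reachable from $v$ by a chain of steps.

Assume that an active arc $g=(x,y)$ has $y\in Z$ and $x\notin Z$. Let $q$ be the nearest common ancestor of $x$ and $y$. Both $q$ and $v$ lie on the tree path from $r$ to $y$. If $q$ were a proper ancestor of $v$, then $v\in\pi(g)$. We would have $y\to_\lambda v$, and $v$ would return. Hence $q$ lies on the tree path from $v$ to $y$, and so $q\in Z$. Adding $\pi(g)$ to $Z$ preserves both properties and adds $x$.

When the process stops, no active arc enters $Z$, and the only tree arc entering $Z$ is $t_v$. Since $r\notin Z$, every $r$–$v$ path in $H_\lambda$ uses $t_v$. Therefore $\rho(t_v)<\lambda$. ■

The sets $\pi(g)$ may have quadratic total size, so we represent them implicitly. Apply Theorem 3 to the semigroup of node sets under union, where the tree edge $t_v$ carries $\{v\}$, and query the path between the ends of each non-tree arc. Instead of evaluating the unions, we record them. The element $\{v\}$ is represented by the node $v$, and each union by a new node with arcs to its two operands.

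For each non-tree arc $g$, add a node $[g]$ with an arc to the result of its query. This gives an acyclic digraph in which the tree nodes are sinks and the tree nodes reachable from $[g]$ are exactly those of $\pi(g)$. Give all its arcs capacity $\infty$. Finally, for each non-tree arc $g$, add an arc from $\operatorname{head}(g)$ to $[g]$ with capacity $\kappa(g)$. Call the resulting digraph $X$.

**Algorithm 1. (Rooted Replacement Algorithm)**

**Input:** Loopless digraph $H$ with capacities $c$ and root $r$
**Output:** The values $\rho(g)$ of (3)

1. Compute $d$ and $T$. Set $\rho(g):=d(\operatorname{head}(g))$ for all $g\notin T$, and delete the nodes with $d=0$.
2. Construct $X$ and compute $\sigma_X$ by Theorem 2.
3. For each tree node $v\ne r$, set $\rho(t_v)$ to the maximum of $\sigma_X$ over the arcs of $X$ leaving $v$.

**Corollary 5.** *If $H$ has $k$ nodes and $p$ arcs, Algorithm 1 computes all replacement values in $O((k+p)\,\alpha(k)\log(k+p))$ time.*

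**Proof:** By construction, $v$ returns at level $\lambda$ if and only if it lies on a directed cycle of $X_\lambda$. Step 3 is therefore correct by Lemma 4. By Theorem 3, $X$ has size $O(k+p\,\alpha(k))$ and is built within that time. The bound follows from Theorem 2. ■

Running Algorithm 1 on the reversed graph gives the values $b_{H-g}(\operatorname{tail}(g),r)$ for all $g$ in the same time.

To evaluate (2), we route the $y$–$x$ path through a root. A single root does not suffice, because the strong components of $D_\lambda$ change with $\lambda$. We choose a family of roots as follows.

Start with the singleton sets $\{v\}$, each with *leader* $v$. Scan the arcs of $D$ with $\sigma_D>0$ in order of nonincreasing $\sigma_D$. Whenever an arc joins two different sets, unite them and keep the leader of the larger one, breaking ties arbitrarily. Let $K(v)$ be the last set led by $v$.

**Lemma 6.** *For every $\lambda>0$ and every strong component $K$ of $D_\lambda$, there is a node $v$ with $v\in K\subseteq K(v)$. Each node belongs to at most $1+\log_2 n$ of the sets $K(v)$.*

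**Proof:** An arc has $\sigma_D\ge\lambda$ if and only if it belongs to $D_\lambda$ and has both ends in one strong component of $D_\lambda$. After all such arcs have been scanned, the current sets are therefore the strong components of $D_\lambda$. The leader of $K$ has the required property.

The sets that contain a given node during the scan form a chain. If $K(v)$ is in this chain and is not its last member, then $v$ loses the leadership in the next union. The next member of the chain thus has at least $2|K(v)|$ nodes. ■

For an arc $e=(x,y)$ of $D$ and a node $v$ with $x,y\in K(v)$, put

$$\beta_v(e)=\min\big\{\,b_{D[K(v)]-\bar e}(y,v),\ \ b_{D[K(v)]-\bar e}(v,x)\,\big\}. \tag{4}$$

Since $\bar e$ has tail $y$ and head $x$, these two terms are the backward and forward replacement values of $\bar e$ in $D[K(v)]$ with root $v$.

**Lemma 7.** *For every arc $e=(x,y)$ of $D$,*

$$z(e)=\min\Big\{c(e),\ \max_{v:\ x,y\in K(v)}\beta_v(e)\Big\}. \tag{5}$$

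**Proof:** If $\beta_v(e)>0$, the two paths in (4) form a $y$–$x$ walk in $D-\bar e$. Hence $\beta_v(e)\le b_{D-\bar e}(y,x)$ for every $v$. By Lemma 1, the right-hand side of (5) is at most $z(e)$.

For the other inequality, we may assume that $\lambda=z(e)>0$. By Lemma 1, $D_\lambda$ contains $e$ and a $y$–$x$ path $P$ that avoids $\bar e$. The cycle $P+e$ lies in one strong component $K$ of $D_\lambda$. The graph $D_\lambda[K]-\bar e$ is strongly connected, since any use of $\bar e$ can be replaced by $P$. Choose $v$ with $v\in K\subseteq K(v)$ by Lemma 6. Both terms in (4) are then at least $\lambda$, and so is $c(e)$. ■

Our main result follows from Corollary 5 and Lemmas 6 and 7.

**Algorithm 2. (All-Arcs Inverse Max Flow Algorithm)**

**Input:** Network $G=(N,A,l,u)$, weights $w$, feasible circulation $\tilde f$
**Output:** The values $z(a^+)$ and $z(a^-)$ for all $a\in A$

1. Construct $D$ with the capacities (1), and compute $\sigma_D$.
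2. Construct the sets $K(v)$ and the induced subgraphs $D[K(v)]$.
3. For each $v$ with $|K(v)|\ge2$, apply Algorithm 1 with root $v$ to $D[K(v)]$ and to its reverse.
4. Evaluate (4) and (5).

**Theorem 8.** *Let $\tilde f$ be a feasible circulation in a weakly connected loopless network with $n$ nodes, $m$ arcs and positive weights. Algorithm 2 computes the optimal values of the $\ell_\infty$ inverse problems for maximizing and for minimizing the flow on every arc, deterministically and in $O(m\,\alpha(n)\log^2 m)$ total time. Optimal bounds for any one of these problems can then be found in $O(m)$ time.*

**Proof:** Correctness is Lemma 7, and the last statement is part of Lemma 1.

Step 1 takes $O(m\log m)$ time by Theorem 2. The sets $K(v)$ are obtained by sorting and union by size. To build $D[K(v)]$, mark the nodes of $K(v)$ and scan their outgoing arcs. By Lemma 6, each node and each arc is handled $O(\log n)$ times. Thus Step 2 takes $O(m\log m)$ time, and the subgraphs have total size $O(m\log n)$.

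By Corollary 5, Step 3 takes $O(m\log n\cdot\alpha(n)\log m)$ time. Step 4 is linear in the total size of the subgraphs. ■

Theorem 3 is used only to obtain the factor $\alpha(n)$. Representing tree paths by the usual table of ancestors at distances $1,2,4,\dots$ gives an elementary version of the algorithm with running time $O(m\log^3 m)$.

It matters that the bounds of the objective arc itself may be changed, as they may in the problem defined above. If they were frozen in that arc's own problem, the value for an open arc $e=(x,y)$ would be $b_{D-\bar e}(y,x)$. Computing all these values is at least as hard as detecting triangles.

To see this, orient a tripartite graph as $V_1\to V_2\to V_3\to V_1$ and take $\tilde f=l=0$ and $w=1$. Let $u=1$ on the arcs from $V_3$ to $V_1$, and $u=2$ elsewhere. An arc from $V_3$ to $V_1$ then has frozen value $2$ exactly when it lies in a triangle.

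## 3 Inverse Maximum Flow Problem with One Revised Arc

We now fix the objective, a residual arc $e_0=(t,s)$, and let the data vary. A *revision* replaces the bounds and the positive weight of one arc $a\in A$ in such a way that $\tilde f$ stays feasible. Each revision refers to the original data. Its only effect on $D$ is to give the two residual arcs of $a$ new capacities $c'$.

Put $H=D-e_0-\bar e_0$. An $s$–$t$ path cannot use $e_0$, so Lemma 1 gives

$$z(e_0)=\min\{c(e_0),\ b_H(s,t)\}. \tag{10}$$

A revision of the objective arc changes only the first term. For any other arc $a$, let $e=(x,y)$ and $\bar e=(y,x)$ be its residual arcs, and write $H^a=H-e-\bar e$. An $s$–$t$ path uses at most one of $e$ and $\bar e$. Hence, after the revision, the second term of (10) is the largest of

$$b_{H^a}(s,t),\qquad \min\{b_{H^a}(s,x),\,c'(e),\,b_{H^a}(y,t)\},\qquad \min\{b_{H^a}(s,y),\,c'(\bar e),\,b_{H^a}(x,t)\}. \tag{11}$$

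To compute the first of these numbers for all $a$, we use the familiar device of reversing a path. Let $b^*=b_H(s,t)$. If $b^*=0$, that number is always $0$. Otherwise, let $P$ be an $s$–$t$ path of capacity $b^*$. Obtain $H'$ from $H$ by adding, for every arc of $P$, a new opposite arc of capacity $\infty$.

**Lemma 9.** *Let $b^*>0$. If $P$ contains neither residual arc of $a$, then $b_{H^a}(s,t)=b^*$. If $P$ contains the residual arc $e=(x,y)$ of $a$, then*

$$b_{H^a}(s,t)=\min\{b^*,\ b_{H'-e}(s,y)\}.$$

**Proof:** The first statement is immediate. For the second, both sides are at most $b^*$, so it suffices to compare them with each $\lambda\in(0,b^*]$. Let $P_1$ be the part of $P$ from $s$ to $x$, and $P_2$ the part from $y$ to $t$. Both lie in $H^a_\lambda$.

If $t$ is reachable from $s$ in $H^a_\lambda$, then $y$ is reachable in $(H'-e)_\lambda$ by continuing from $t$ along the added arcs.

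Conversely, an $s$–$y$ path in $(H'-e)_\lambda$ has a subpath $Q$ from a node of $P_1$ to a node of $P_2$ with no internal node on $P$. The added arcs and $\bar e$ have both ends on $P$ and point backwards along it, so $Q$ uses none of them. Thus $Q$ lies in $H^a_\lambda$, and together with parts of $P_1$ and $P_2$ it forms an $s$–$t$ path there. ■

**Theorem 10.** *Under the assumptions of Theorem 8, fix an objective arc. After deterministic preprocessing in $O(m\,\alpha(n)\log m)$ time, a table of size $O(m)$ gives the optimal value of the inverse problem after any single revision in constant time.*

**Proof:** A path ending in $x$ does not use $e=(x,y)$, and neither does a path starting in $y$. Therefore

$$b_{H^a}(s,x)=b_{H-\bar e}(s,\operatorname{head}(\bar e)),\qquad b_{H^a}(y,t)=b_{H-\bar e}(\operatorname{tail}(\bar e),t).$$

The same identities hold with the roles of $e$ and $\bar e$ exchanged. All these numbers are obtained by applying Algorithm 1 to $H$ with root $s$ and to the reverse of $H$ with root $t$.

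If $b^*>0$, a third application, to $H'$ with root $s$, gives all values $b_{H^a}(s,t)$ by Lemma 9. The time bound follows from Corollary 5. We store five numbers per arc, and answer a query by evaluating (1), (11) and (10). ■
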